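\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,tikz,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\med}{median}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{The Formula Length of Characterizations\\ of Optimal Prefix Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a characterization of optimal binary prefix codes must be when it is written as a formula in the source probabilities, using linear operations, minima, maxima, and comparisons. For complete codes with $n$ codewords of length at most $h$, where $\log n\le h<n$, the worst-case length is proven to be $2^{\Theta(\log n+\log^2 h)}$. For unrestricted $h$ it remains superpolynomial even if probabilities may be multiplied. The upper bound also shows that an optimal code for $n$ integer frequencies of $2^{O(\sqrt{\log n})}$ bits each can be constructed in logarithmic depth and space.
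\end{abstract}

\section{Introduction}

This paper asks how briefly one can state the condition that a binary prefix code is optimal for a finite source. We write conditions as \textit{linear formulas}. These are expressions built from the source probabilities and real constants by addition, multiplication by constants, minima, maxima, and case distinctions. Our main result is the following, in which all implied constants are absolute.

\begin{theorem}\label{thm:main}
Let $\log n\le h<n$. The optimality of any complete prefix code with $n$ codewords of length at most $h$ is characterized by a linear formula of length $2^{O(\log n+\log^2h)}$ and depth $O(\log n+\log^2 h)$. For all large $n$ and every such $h$, there is such a code for which every characterizing linear formula has length $2^{\Omega(\log n+\log^2h)}$ and depth $\Omega(\log n+\log^2 h)$.
\end{theorem}

Thus linear formulas of polynomial length suffice for all of these codes exactly when $h\le 2^{O(\sqrt{\log n})}$. We begin with some background and two companion results, then fix terminology, and then prove the upper and lower bounds in turn.

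Huffman's algorithm~\cite{Huffman} constructs a prefix code of minimum average length. In 1978, Gallager~\cite{Gallager} described its possible outputs without reference to the algorithm, as the codes whose trees have the ``sibling property''. For a given tree, this property is a linear formula of length $O(n^3)$.

Many optimal codes are not Huffman codes. Congero and Zeger~\cite{CZ} sought an analogue of the sibling property for this larger class, and proved that a prefix code is optimal if and only if it is complete and ``strongly monotone''. Their condition compares the probabilities of \textit{sets} of symbols, and so it generally consists of exponentially many inequalities. Optimality can of course be tested by an efficient algorithm (e.g.,~\cite{BE}), which reuses its intermediate results from one tree row to the next. The remaining question is whether it has a non-algorithmic description as compact as Gallager's.

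Theorem~\ref{thm:main} answers this question for linear formulas. With no restriction on codeword lengths, the length needed is $n^{\Theta(\log n)}$. Nonlinear conditions do not bring it down to a polynomial.

\begin{theorem}\label{thm:products}
For all large $n$, there is a complete prefix code with $n$ codewords such that every formula characterizing its optimality has length $n^{\Omega(\sqrt{\log\log n})}$, even if arbitrary multiplications are allowed.
\end{theorem}

Any fixed statement that only quantifies, adds, multiplies, compares, and sorts over symbols and tree nodes expands, for each code, into a formula of polynomial length. The sibling property and monotonicity are statements of this kind. By Theorem~\ref{thm:products}, no such statement characterizes optimality. Some stronger device is needed, such as the quantification over sets in strong monotonicity. We do not know the correct exponent in Theorem~\ref{thm:products}.

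Formula depth measures parallel time, which has been studied for Huffman coding since the 1980s. Atallah et al.~\cite{AKLMT} obtained time $O(\log^2 n)$ from repeated $(\min,+)$ matrix products. Stopping after $O(\log h)$ squarings gives depth $O(\log n\log h)$, and Theorem~\ref{thm:main} replaces this by the exact order for linear formulas. In particular, depth $\log^2 n$ cannot be improved for unrestricted $h$, however many additions and comparisons are performed. Sorting needs only depth $O(\log n)$ in the same model, so testing optimality is strictly harder than sorting.

On parallel random-access machines, Berman, Karpinski, and Nekrich~\cite{BKN} obtained time $O(h)$ with $n$ processors. Recently, Seddighin and Seddighin~\cite{SS} obtained essentially optimal time, with nearly linear work, for frequencies of $O((\log n/\log\log n)^2)$ bits. Our construction uses polynomial rather than nearly linear work. It reaches logarithmic time for much longer frequencies, and it does so with Boolean gates.

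\begin{theorem}\label{thm:boolean}
An optimal prefix code for $n$ positive integer frequencies of at most $\beta$ bits each can be constructed by logspace-uniform Boolean circuits of fan-in two, size polynomial in $n\beta$, and depth $O(\log n+\log^2\beta)$. In particular, if $\beta\le 2^{O(\sqrt{\log n})}$, then it can be constructed in $\mathrm{NC}^1$, and hence in logarithmic space.
\end{theorem}

The upper bounds start from the coin formulation of Larmore and Hirschberg~\cite{LH}. The new step is to show that, at any two consecutive rows, an optimal solution agrees up to rounding with one member of a fixed increasing family of greedy solutions. This lets us combine a midpoint recursion, as in Savitch's theorem~\cite{Savitch}, with a search through that family.

The lower bounds adapt the recursive construction for parametric shortest paths due to Carstensen~\cite{Carstensen} and Mulmuley and Shah~\cite{MS}, which Gajjar and Radhakrishnan~\cite{GR} made planar. That construction makes the optimal solution change many times along a line. This is not enough here, because the sources for which a \textit{fixed} code is optimal form a convex set, which a line enters only once. We make superpolynomially many of the optimal cost functions tangent to one parabola. The result is a conic of sources that enters and leaves the convex set superpolynomially often. These lower bounds concern formulas over the real numbers. They make no claim about Boolean circuits or random-access machines.

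Figure~\ref{fig:summary} places Theorem~\ref{thm:main} among the earlier characterizations.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,very thick,align=center,minimum height=12mm,minimum width=32mm}]
\node[box] (H) at (0,0) {Huffman code};
\node[box] (G) at (7.5,0) {sibling property\\ (length $O(n^3)$)};
\node[box] (O) at (0,-2) {optimal};
\node[box] (M) at (7.5,-2) {strongly monotone\\ (length $2^{O(n)}$)};
\node[box] (N) at (0,-4.2) {shortest linear formula\\ (worst-case length $2^{\Theta(\log n+\log^2h)}$)};
\draw[<->,very thick] (H) -- node[above]{\cite{Gallager}} (G);
\draw[->,very thick] (H) -- node[right]{\cite{Huffman}} (O);
\draw[<->,very thick] (O) -- node[above]{\cite{CZ}} (M);
\draw[<->,very thick,red] (O) -- (N);
\end{tikzpicture}
\caption{Characterizations for complete codes with $n$ codewords of length at most $h$. The red arrow is Theorem~\ref{thm:main}.}
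\label{fig:summary}
\end{figure}

\section{Definitions}

All logarithms are binary. A \textit{source} assigns a positive probability $P(u)$ to each symbol $u$ of an alphabet $S$ of size $n\ge2$. A list of positive \textit{weights} defines a source after division by its sum.

A \textit{prefix code} $C$ assigns binary words to the symbols so that no word is a prefix of another. The length of the word for $u$ is $l_C(u)$. The code is \textit{optimal} if it minimizes the \textit{average length} $\sum_u P(u)l_C(u)$ among all prefix codes. The \textit{Kraft sum} of $A\subseteq S$ is $K_C(A)=\sum_{u\in A}2^{-l_C(u)}$. The code is \textit{complete} if every internal node of its tree has two children, or equivalently if $K_C(S)=1$.

Huffman's algorithm repeatedly replaces two smallest weights by their sum. The resulting code is optimal, and its total weighted length is the sum of all the weights created by these merges.

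\begin{lemma}[{Kraft inequality converse~\cite[Theorem 5.2.1]{CT}}]\label{lem:kraft}\ \\
Positive integers $l_1,\dots,l_n$ with $\sum_i2^{-l_i}\le1$ are the codeword lengths of some prefix code.
\end{lemma}

Since $n\ge 2$, any integers satisfying this inequality are automatically positive.

A code is \textit{strongly monotone} if $P(A)\ge P(B)$ whenever $A,B\subseteq S$ satisfy $K_C(A)=2^{-i}>2^{-j}=K_C(B)$ with $i$ and $j$ integers.

\begin{lemma}[{Congero and Zeger~\cite[Theorem 1.1]{CZ}}]\label{lem:cz}\ \\
For any source, the optimal prefix codes are exactly the complete, strongly monotone ones.
\end{lemma}

\begin{definition}
A \textit{formula} is a rooted tree whose leaves are real constants or variables $P(u)$, and whose internal nodes, called \textit{gates}, are the binary operations $+,\times,\min,\max$ or the ternary operation
\[
\sel(t,a,b)=\begin{cases}a&\text{if } t\ge0\\ b&\text{if } t<0.\end{cases}
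\]
It is \textit{linear} if every product has a constant leaf as one of its factors. Its \textit{length} is its number of leaves, and its \textit{depth} is the largest number of gates on a path from the root. A formula \textit{characterizes the optimality} of $C$ if, for every source on $S$, its value is nonnegative exactly when $C$ is optimal.
\end{definition}

The formula may depend on $C$ in any way. A formula of depth $D$ has length at most $3^D$. A circuit with the same gates unfolds into a formula of the same depth, so lower bounds on depth also apply to circuits of any size.

The gate $\sel$ expresses Boolean connectives and the indicators of weak and strict inequalities. The \textit{rank} of an entry in a list is its place in increasing order, with ties broken by position. It is a sum of indicators, so it has a linear formula whose depth is logarithmic in the length of the list.

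\begin{example}[the known characterizations]\ \\
A complete code tree has the sibling property exactly when, for any two distinct pairs of siblings, with probabilities $a,a'$ and $b,b'$,
\[
\max\bigl(\min(a,a')-\max(b,b'),\ \min(b,b')-\max(a,a')\bigr)\ge0 .
\]
The minimum of these expressions is a linear formula of length $O(n^3)$. Strong monotonicity is the nonnegativity of a minimum of at most $4^n$ differences $P(A)-P(B)$.
\end{example}

\section{Short characterizations of optimal prefix codes}

In this section we construct the formulas for Theorem~\ref{thm:main} and prove Theorem~\ref{thm:boolean}. For an integer $L\ge\max(2,\log n)$, let $\mu_L$ be the least average length of a prefix code whose codewords have length at most $L$. Strong monotonicity reduces testing optimality to computing $\mu_L$.

\begin{lemma}\label{lem:2h}
A complete code $C$ with codeword lengths at most $h$ is optimal if and only if
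\[
\mu_{2h}-\sum_uP(u)l_C(u)\ge0 .
\]
\end{lemma}

\begin{proof}
Necessity is clear. If $C$ is not optimal, then Lemma~\ref{lem:cz} gives sets with $K_C(A)=2^{-i}>2^{-j}=K_C(B)$ and $P(A)<P(B)$. Here $0\le i<j\le h$. As in~\cite{CZ}, add $t=j-i$ to the lengths in $A-B$, and subtract $t$ from those in $B-A$. The Kraft sum changes by
\[
(2^{-t}-1)K_C(A-B)+(2^t-1)K_C(B-A)=-(2^t+2^{-t}-2)K_C(A\cap B)\le0 .
\]
By Lemma~\ref{lem:kraft} there is a code with the new lengths, which are at most $2h$. Its average length is smaller by $t(P(B)-P(A))>0$.
\end{proof}

A \textit{coin} is a pair $(u,e)$ with $u\in S$ and $1\le e\le L$. It has \textit{level} $e$, \textit{width} $2^{-e}$, and \textit{cost} $P(u)$. The width and cost of a set of coins are the corresponding sums. We include the short proof of the following known fact.

\begin{lemma}[Larmore and Hirschberg~\cite{LH}]\label{lem:coins}\ \\
The least cost of a set of coins of width $n-1$ is $\mu_L$.
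\end{lemma}

\begin{proof}
A code $C$ attaining $\mu_L$ is complete, since otherwise some codewords could be shortened. So the coins $(u,e)$ with $e\le l_C(u)$ have width $\sum_u(1-2^{-l_C(u)})=n-1$ and cost $\mu_L$.

Conversely, suppose a set of width $n-1$ contains $l_u$ coins of each symbol $u$. Then $n-1\le\sum_u(1-2^{-l_u})$, so Lemma~\ref{lem:kraft} gives a code with lengths $l_u\le L$. Its average length is the cost of the set.
\end{proof}

For a set $Z$ of coins and $0\le d\le L$, define
\[
j_d(Z)=\sum_{(u,e)\in Z,\ e>d}2^{d-e}.
\]
Then $j_0(Z)$ is the width of $Z$, $j_L(Z)=0$, and $Z$ has exactly $2j_{d-1}(Z)-j_d(Z)$ coins of level $d$. In particular, if $Z$ has width $n-1$, then every $j_d(Z)$ is an integer.

Let $\sigma(m)$ be the sum of the $m$ smallest probabilities if $0\le m\le n$, and let $\sigma(m)=L+1$ for every other integer $m$. Since $\mu_L\le L$, Lemma~\ref{lem:coins} gives a shortest path formulation like that of Larmore and Przytycka~\cite{LP}:
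\begin{equation}\label{eq:path}
\mu_L=\min\Bigl\{\sum_{d=1}^L\sigma(2j_{d-1}-j_d)\ :\ j_0=n-1,\ j_L=0,\ j_1,\dots,j_{L-1}\in\mathbb Z\Bigr\}.
\end{equation}
The minimum is attained by $j_d=j_d(Z)$ for any cheapest set $Z$ of width $n-1$.

Rank the $nL$ coins by their cost per unit width. For $1\le s\le nL+1$, let $Z_s$ be the ``greedy'' set of all coins of rank less than $s$. The next lemma relates an optimal set to these greedy sets.

\begin{lemma}\label{lem:overlap}
There is a cheapest set $Z$ of width $n-1$ such that the sets
\[
I_d=\{s\ :\ |j_d(Z_s)-j_d(Z)|<1\}\qquad(0\le d\le L)
\]
are intervals of integers, and $I_{d-1}\cap I_d\ne\emptyset$ for $1\le d\le L$.
\end{lemma}

\begin{proof}
Among the cheapest sets of width $n-1$, choose $Z$ to minimize the sum over its coins of rank times width. Each $I_d$ is an interval because $j_d(Z_s)$ is nondecreasing in $s$.

For any $s$, no nonempty subset of $Z-Z_s$ has the same width as a subset of $Z_s-Z$. Indeed, exchanging two such subsets would not increase the cost of $Z$, and would strictly decrease the sum of rank times width.

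Fix $d\ge 1$. Let $a(s)$ be the number of level $d$ coins in $Z_s$ minus the number in $Z$, and let $b(s)=j_d(Z_s)-j_d(Z)$. If $b(s)\le-1$, then the coins of $Z-Z_s$ with level greater than $d$ have total width at least $2^{-d}$. Taking them in order of nonincreasing width, we reach width exactly $2^{-d}$, since all widths are powers of two. Thus $Z_s-Z$ has no coin of level $d$, and so $a(s)\le0$. Symmetrically, $b(s)\ge1$ implies $a(s)\ge0$. In both cases $|a(s)+b(s)|\ge1$.

The quantity
\[
a(s)+b(s)=2\bigl(j_{d-1}(Z_s)-j_{d-1}(Z)\bigr)
\]
is nonpositive at $s=1$, is nonnegative at $s=nL+1$, and increases by at most $1$ at each step. So it lies in $[0,1)$ for some $s$. This $s$ belongs to $I_{d-1}$. By the preceding paragraph $|b(s)|<1$, so it also belongs to $I_d$.
\end{proof}

A direct midpoint recursion for~\eqref{eq:path} tries about $n$ values in each of $\log L$ rounds. Lemma~\ref{lem:overlap} lets us spread the cost of one search of that size over the whole recursion.

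\begin{lemma}\label{lem:upper}
The function $\mu_L$ is computed by a linear formula of depth $O(\log n+\log^2L)$, whose number of distinct subformulas is polynomial in $nL$.
\end{lemma}

\begin{proof}
A \textit{label} is a triple $\xi=(d,s,\delta)$ with $0<d<L$, $1\le s\le nL+1$, and $\delta\in\{0,1\}$. It has \textit{level} $d$, \textit{position} $s$, and \textit{value}
\[
v(\xi)=\lfloor j_d(Z_s)\rfloor+\delta .
\]
We add a top label of level $0$ and value $n-1$, and a bottom label of level $L$ and value $0$. Only the values of the labels depend on the source.

Each $\sigma(2v(\xi)-v(\xi'))$ has a linear formula of depth $O(\log(nL))$. To see this, note that $j_d(Z_s)$ is a weighted sum of indicators of inequalities on ranks. Its floor is the sum of the indicators of $j_d(Z_s)\ge i$ for $1\le i\le n$. If $\rho(u)$ is the rank of $P(u)$, then
\[
\sigma(m)=\sum_u\sel(m-\rho(u),P(u),0)\qquad(0\le m\le n),
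\]
and two more $\sel$ gates handle the other values of $m$.

Let $\tau$ be the least integer with $L^\tau>nL+1$. A \textit{block} is an interval of integers $[iL^t,(i+1)L^t]$ contained in $R_0=[0,L^\tau]$, where $0\le t\le\tau$. If $t\ge1$, its \textit{children} are the $L$ blocks of length $L^{t-1}$ that it contains. The \textit{interior} of a block is obtained by deleting its two endpoints.

For a block $R$ and labels $\xi,\xi'$ of levels $d<d'$, we define a formula $V(R,\xi,\xi')$. If $d'=d+1$, it is $\sigma(2v(\xi)-v(\xi'))$. If $d'>d+1$ and $R$ has no children, it is $L+1$. Otherwise, put $e=\lfloor(d+d')/2\rfloor$, and let $V(R,\xi,\xi')$ be the minimum of all expressions of the following two kinds.
\begin{enumerate}
\item[(a)] $V(R,\xi,\zeta)+V(R,\zeta,\xi')$, where $\zeta$ has level $e$ and its position is an endpoint of a child of $R$.
\item[(b)] $V(R,\xi,\zeta)+V(R',\zeta,\zeta')+V(R,\zeta',\xi')$, where $R'$ is a child of $R$, and $\zeta,\zeta'$ have levels $f,f'$ with $d\le f<e<f'\le d'$. If $f=d$, we require $\zeta=\xi$ and omit the first term. If $f>d$, we require the position of $\zeta$ to be an endpoint of $R'$. Likewise, if $f'=d'$, then $\zeta'=\xi'$ and the last term is omitted, and otherwise the position of $\zeta'$ is an endpoint of $R'$.
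\end{enumerate}
Let $V_0$ be the formula for $R_0$ and the top and bottom labels.

Every recursive call either keeps the block and halves $d'-d$, rounding up, or passes to a child block without increasing $d'-d$. So the recursion has at most $\tau+\lceil\log L\rceil$ rounds. Each minimum has $O(L^3)$ terms, and therefore $V_0$ has depth
\[
O\bigl((\tau+\log L)\log L+\log(nL)\bigr)=O(\log n+\log^2L).
\]
The number of triples $(R,\xi,\xi')$ is polynomial in $nL$.

It remains to prove $V_0=\mu_L$. By induction, $V(R,\xi,\xi')$ either is at least $L+1$, or equals $\sum_{g=d+1}^{d'}\sigma(2j_{g-1}-j_g)$ for some integers $j_d,\dots,j_{d'}$ with $j_d=v(\xi)$ and $j_{d'}=v(\xi')$. Thus $V_0\ge\mu_L$ by~\eqref{eq:path}.

For the other direction, fix a source and take $Z$ from Lemma~\ref{lem:overlap}. Call a label of level $g$ \textit{correct} if its value is $j_g(Z)$. If $0<g<L$ and $s\in I_g$, then one of the two labels of level $g$ and position $s$ is correct. We claim that if $\xi$ and $\xi'$ are correct, and $I_g$ lies in the interior of $R$ whenever $d<g<d'$, then
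\begin{equation}\label{eq:claim}
V(R,\xi,\xi')\le\sum_{g=d+1}^{d'}\sigma\bigl(2j_{g-1}(Z)-j_g(Z)\bigr).
\end{equation}

We use induction along the recursion. The case $d'=d+1$ is immediate. Otherwise, the nonempty interval $I_e$ lies in the interior of $R$, so $R$ has children. If $I_e$ contains an endpoint of a child, then some expression of kind (a) has $\zeta$ correct, and~\eqref{eq:claim} follows by induction.

If not, then $I_e$ lies in the interior of a child $R'$. Choose the least $f$ and the greatest $f'$, with $d\le f<e<f'\le d'$, such that $I_g$ lies in the interior of $R'$ for all $f<g<f'$. Suppose $f>d$. The interval $I_f$ meets $I_{f+1}$, so it meets the interior of $R'$, but it is not contained in that interior. Hence $I_f$ contains an endpoint of $R'$. The same holds for $I_{f'}$ if $f'<d'$. So some expression of kind (b) has $\zeta$ and $\zeta'$ correct, and the induction hypothesis applies to each of its terms. This proves~\eqref{eq:claim}.

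All the $I_g$ lie in the interior of $R_0$, so~\eqref{eq:claim} gives $V_0\le\mu_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
In an optimal code tree, a node weighs no more than its parent or its parent's sibling, by Lemma~\ref{lem:cz}. So it has at most half the weight of its grandparent. The total weight is at most $n2^\beta$, and hence all codeword lengths are at most $L=2(\beta+\lceil\log n\rceil)+1$.

Evaluate the recursion of Lemma~\ref{lem:upper} on the integer weights, with the constant $L+1$ replaced by $(L+1)n2^\beta$ and with equal subformulas shared. The label values and the base cases need a constant number of stages of comparison and iterated addition. Each stage has Boolean depth $O(\log(nL))$.

Every $V(R,\xi,\xi')$ has $O(L)$ bits. One round of the recursion therefore has Boolean depth $O(\log L)$: form the $O(L^3)$ sums, compare all pairs, and select the first smallest one. Along with each value, we select the integer sequence that produced it. We thus obtain a minimizer $j_0,\dots,j_L$ of~\eqref{eq:path} in depth
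\[
O(\log n+\log^2L)=O(\log n+\log^2\beta).
\]

By the proof of Lemma~\ref{lem:coins}, the numbers $l_u=|\{d:2j_{d-1}-j_d\ge\rho(u)\}|$ are optimal codeword lengths. Order the symbols by nondecreasing length, and assign to $u$ the first $l_u$ binary digits of $\sum 2^{-l_{u'}}$, summed over the earlier symbols $u'$. This standard construction gives a prefix code in additional depth $O(\log(nL))$.

The circuit has polynomial size, and its wiring is determined by arithmetic on indices of $O(\log(n\beta))$ bits, so it is logspace-uniform. Such circuits of logarithmic depth can be evaluated in logarithmic space~\cite{Borodin}.
\end{proof}

\section{Prefix codes with no short characterization}

In this section we prove the lower bounds. We first make Huffman's algorithm solve a shortest path problem. We then choose the path costs so that one code alternates many times between being optimal and not being optimal, and show that no short formula can follow these alternations.

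The \textit{triangle} of height $H\ge1$ has vertices $(r,c)$ with $0\le c\le r\le H$. A \textit{path} starts at $(0,0)$ and steps from $(r,c)$ to $(r+1,c)$ or $(r+1,c+1)$ until it reaches row $H$. The \textit{left path} has $c=0$ throughout. Given real vertex costs $\gamma(r,c)$, the cost $\gamma(\pi)$ of a path $\pi$ is the sum of the costs of its vertices.

\begin{example}[a triangle of height two]\ \\
On the weights $4,5,5,6,6,7,11,22$, Huffman's algorithm forms $9,11,13$, then $20,24$, and then $42$ and $66$. Each of the ties at $5$, $6$, and $11$ is split between two different merges. After a small perturbation, the outcomes of the first two ties affect the outcome of the third. The next lemma shows that they do so by the shortest path recurrence.
\end{example}

\begin{lemma}\label{lem:triangle}
Let $n_0=H+3+H(H+1)/2$. There are $n_0$ weights, each an affine function of $\gamma$, and a complete prefix code $C_0$, such that for all $\gamma$ in a neighborhood of $0$:
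\begin{enumerate}
\item[(1)] the smallest weight is the constant $H+2$;
\item[(2)] $C_0$ is optimal if and only if the left path is a cheapest path.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta(r,c)=\gamma(r,c)-\gamma(r,c-1)$. The weights are
\begin{align*}
y_{H,c}&=H+2+c &&(0\le c\le H+1),\\
p_{H,c}&=y_{H,c}-\Delta(H,c) &&(1\le c\le H),\\
p_{r,c}&=p_{r+1,c}+p_{r+1,c+1}-\Delta(r,c) &&(1\le c\le r<H),\\
p^*&=2^H\bigl(H+2+(H+1)/2\bigr).
\end{align*}
For $1\le r\le H$ and $0\le c\le r$, define also
\begin{equation}\label{eq:merge}
y_{r-1,c}=\max(y_{r,c},p_{r,c})+\min(y_{r,c+1},p_{r,c+1}),
\end{equation}
where the undefined entries $p_{r,0}$ and $p_{r,r+1}$ are ignored.

When $\gamma=0$, induction gives
\[
y_{r,c}=2^{H-r}\bigl(H+2+c+(H-r)/2\bigr),
\]
and $p_{r,c}=y_{r,c}$ whenever $p_{r,c}$ is defined. The values in row $r$ increase strictly with $c$ and lie in $[2^{H-r}(H+2),\,2^{H-r+1}(H+2))$. Also $y_{0,0}<p^*<y_{0,1}$. By continuity, all strict inequalities among these quantities persist on an open neighborhood $U$ of $0$. This gives (1).

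For $\gamma\in U$, Huffman's algorithm therefore processes the rows $r=H,\dots,1$ in turn. It meets the entries of row $r$ in the order
\[
y_{r,0},\ \{y_{r,1},p_{r,1}\},\ \dots,\ \{y_{r,r},p_{r,r}\},\ y_{r,r+1},
\]
and merges consecutive pairs, creating the weights~\eqref{eq:merge}. Finally it merges $y_{0,0}$ with $p^*$, and the result with $y_{0,1}$. The weights created from row $r$ add up to the total of the original weights in rows $r,\dots,H$, which is affine in $\gamma$. So the optimal weighted length is $y_{0,0}$ plus an affine function of $\gamma$.

For $0\le c\le r$, put
\[
Y(r,c)=\sum_{i=0}^cy_{r,i},\qquad Q(r,c)=\sum_{i=1}^cp_{r,i},\qquad F(r,c)=Y(r,c)-Q(r,c).
\]
Summing~\eqref{eq:merge} gives, for $0\le c<r$,
\[
Y(r-1,c)=\min\bigl(Y(r,c)+Q(r,c+1),\ Y(r,c+1)+Q(r,c)\bigr).
\]
Equivalently, for $0\le c\le r<H$,
\[
F(r,c)=g(r,c)+\min\bigl(F(r+1,c),F(r+1,c+1)\bigr),
\]
where $g(r,c)=Q(r+1,c)+Q(r+1,c+1)-Q(r,c)$. Set $g(H,c)=F(H,c)$. Then $y_{0,0}=F(0,0)$ is the cost of a cheapest path under the vertex costs $g$.

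The definition of the weights gives $g(r,c)-g(r,c-1)=\Delta(r,c)$ in every row. Thus $g(r,c)-\gamma(r,c)$ is an affine function of $\gamma$ that does not depend on $c$. Every path visits each row once, so on $U$ the optimal weighted length is
\[
A(\gamma)+\min_\pi\gamma(\pi)
\]
for some affine function $A$.

Let $\pi_0$ be the left path. It is the unique cheapest path on a nonempty open subset of $U$. At each point of this subset, one of the finitely many complete codes has weighted length $A(\gamma)+\gamma(\pi_0)$. The weighted length of a fixed code is affine in $\gamma$, and finitely many proper affine subspaces cannot cover a nonempty open set. So some complete code $C_0$ has weighted length $A(\gamma)+\gamma(\pi_0)$ for every $\gamma$. This code satisfies (2).
\end{proof}

We next construct costs that depend on a real parameter $\lambda$. Fix $k\ge1$, and put
\[
q=2^k,\qquad B=kq,\qquad N=96B^2,\qquad \alpha=\frac3N=\frac1{32B^2}.
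\]
Let $X_0=\{0\}$ and $X_{t+1}=\{Nx+s: x\in X_t,\ s\in\{0,\dots,q-1\}\}$. Then $X_k$ consists of $2^{k^2}$ integers in $[0,N^k)$.

A \textit{link} is a function of $i,i'\in\{0,\dots,B\}$ of the form
\[
-2\kappa ii'+f(i)+g(i'),
\]
where $\kappa>0$ is a constant and every value of $f$ and $g$ is affine in $\lambda$. A \textit{chain} is a sequence of $T\ge0$ links. A \textit{walk} through it is a sequence $i_0,\dots,i_T$ in $\{0,\dots,B\}$. The cost of the walk is the sum over $t$ of the $t$th link evaluated at $(i_{t-1},i_t)$.

The use of three recursive copies in the next lemma follows~\cite{MS,GR}. The additional feature is the exact value $x^2-2\lambda x$, which is the tangent to $-\lambda^2$ at $x$.

\begin{lemma}\label{lem:parabola}
For $0\le t\le k$ and $|a|,|b|\le\alpha$, there is a chain $G_t(a,b)$ of $3^t-1$ links with the following properties. Suppose $x\in X_t$ and $|\lambda-x|\le\frac14$, and put
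\[
E(i,i')=x^2-2\lambda x+x(ai-bi').
\]
\begin{enumerate}
\item[(1)] Every walk from $i$ to $i'$ costs at least $E(i,i')$, and at least $E(i,i')+\frac18$ if $i\ne i'$.
\item[(2)] If $0\le i\le B-tq$, then some walk from $i$ to $i$ costs exactly $E(i,i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=0$, take the empty chain. Suppose the lemma holds for some $t<k$. For $|a'|,|b'|\le1$, obtain $G^*(a',b')$ from $G_t(\alpha a',\alpha b')$ by replacing $\lambda$ with $\lambda/N$ and multiplying all costs by $N^2/3$.

Define $G_{t+1}(a,b)$ to be the concatenation
\[
i_0\xrightarrow{\ G^*(a,1)\ }i_1\xrightarrow{\ \text{link}\ }i_2\xrightarrow{\ G^*(1,-1)\ }i_3\xrightarrow{\ \text{link}\ }i_4\xrightarrow{\ G^*(-1,b)\ }i_5 ,
\]
where $i_0,\dots,i_5$ denote the entries of a walk at the junctions. With $r=i_2-i_1$ and $r'=i_3-i_4$, the two new links are
\[
\tfrac12r^2-\lambda r+ai_1r
\qquad\text{and}\qquad
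\tfrac12r'^2-\lambda r'-bi_4r'.
\]
These are links, since the coefficients of $i_1i_2$ and $i_3i_4$ are $a-1<0$ and $-1-b<0$. The total number of links is $3(3^t-1)+2=3^{t+1}-1$.

Let $x=z+s\in X_{t+1}$, where $z/N\in X_t$ and $0\le s<q$. Let $\eta=\lambda-x$, and suppose $|\eta|\le\frac14$. Then $|\lambda/N-z/N|\le q/N\le\frac14$. By induction, a walk from $i$ to $i'$ through $G^*(a',b')$ costs at least
\begin{equation}\label{eq:copy}
\tfrac13(z^2-2\lambda z)+z(a'i-b'i'),
\end{equation}
and at least $N^2/24\ge\frac14$ more if $i\ne i'$. The three bounds~\eqref{eq:copy} add up to
\[
z^2-2\lambda z+z(r+r')+z(ai_0-bi_5).
\]
Add the two new links and subtract $E(i_0,i_5)$. Since $z-\lambda=-s-\eta$, the cost of the walk exceeds $E(i_0,i_5)$ by at least
\begin{equation}\label{eq:excess}
\phi(r-s)+\phi(r'-s)+\frac{\nu}{4}+\bigl[a(i_1r-i_0s)-b(i_4r'-i_5s)\bigr].
\end{equation}
Here $\phi(m)=\frac12m^2-\eta m$, and $\nu$ is the number of the equalities $i_0=i_1$, $i_2=i_3$, $i_4=i_5$ that fail.

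We have $\phi(0)=0$, and $\phi(m)\ge\frac14$ for every nonzero integer $m$. The bracketed term has absolute value at most $4\alpha B^2=\frac18$. If $\nu=0$ and $r=r'=s$, then~\eqref{eq:excess} is zero and $i_5=i_0$. In every other case,~\eqref{eq:excess} is at least $\frac14-\frac18$. This proves (1).

For (2), let $i\le B-(t+1)q$, and take $i_0=i_1=i_4=i_5=i$ and $i_2=i_3=i+s$. These are all at most $B-tq$, so by induction each of the three bounds~\eqref{eq:copy} can be attained. The resulting walk costs exactly $E(i,i)$.
\end{proof}

A \textit{quadratic family} is a family of sources given by weights that are polynomials in $\lambda$ of degree at most two, and are positive on an interval $\Lambda$. A condition \textit{alternates $m$ times} on the family if $\Lambda$ contains $m$ disjoint closed intervals, each having one endpoint where the condition holds and one where it fails.

\begin{lemma}\label{lem:alternate}
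If $k\ge1$ and $n\ge2^{8k}$, then there is a complete prefix code with $n$ codewords of length at most $2^{8k}+\lceil\log n\rceil$ whose optimality alternates $2^{k^2}$ times on some quadratic family.
\end{lemma}

\begin{proof}
Let $\Lambda=[0,N^k]$. Let $\theta(\lambda)$ be the least cost of a walk through $G_k(0,0)$ that starts at $0$. By Lemma~\ref{lem:parabola},
\begin{equation}\label{eq:tangent}
\theta(\lambda)+\lambda^2=(\lambda-x)^2\qquad\text{if } x\in X_k\text{ and }|\lambda-x|\le\tfrac14 .
\end{equation}

We represent these walks in the triangle of height $H=2BT+1$, where $T=3^k-1$. For a path with vertices $(r,c_r)$, put
\[
i_t=c_{2Bt+1}-Bt-1\qquad(0\le t\le T).
\]
Call the path \textit{legal} if $0\le i_t\le B$ for all $t$. This forces $i_0=0$. Among the $2B$ steps that follow row $2B(t-1)+1$, exactly $i_t-i_{t-1}+B$ increase $c$. Since this number can be anything from $0$ to $2B$, every walk starting at $0$ arises from a legal path.

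By adjusting its one-variable terms, write the $t$th link as
\[
\kappa_t(i_t-i_{t-1}+B)^2+f_t(i_{t-1})+g_t(i_t),\qquad \kappa_t>0 .
\]
Charge the values of $f_t$ and $g_t$ to the corresponding vertices. For $1\le m\le2B$ and $r=2B(t-1)+1+m$, also charge $\kappa_t(2m-1)(c_r-c_{r-1})$, which splits into vertex costs in rows $r$ and $r-1$. The sum of $j$ distinct positive odd integers is at least $j^2$. So these last charges total at least $\kappa_t(i_t-i_{t-1}+B)^2$, with equality when the increasing steps come first. Hence the cheapest legal path costs $\theta(\lambda)$.

Add a large constant to the cost of every vertex that violates a condition $0\le i_t\le B$. Since $\Lambda$ is bounded, the constant can be chosen so that all illegal paths cost more than $\theta(\lambda)$ throughout $\Lambda$. The left path is illegal, and it is the only path through $(H,0)$. Reset the cost of that vertex so that the left path costs exactly $\frac1{32}-\lambda^2$.

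All vertex costs are now polynomials in $\lambda$ of degree at most two. The left path is a cheapest path if and only if $\theta(\lambda)+\lambda^2\ge\frac1{32}$. By~\eqref{eq:tangent}, this fails at $\lambda=x$ and holds at $\lambda=x+\frac14$, for each $x\in X_k$.

Multiply all costs by a positive constant small enough that Lemma~\ref{lem:triangle} applies throughout $\Lambda$. We obtain a quadratic family on which the optimality of $C_0$ alternates $2^{k^2}$ times. Since $9\le H\le2k6^k\le12^k$, the number of symbols satisfies $n_0\le H^2\le2^{8k}$. The codewords of $C_0$ have length less than $n_0$.

Finally, split the smallest weight $H+2$ into $n-n_0+1$ equal parts. Huffman's algorithm first merges these parts among themselves, into a tree of height at most $\lceil\log n\rceil$. Attach this tree to the corresponding leaf of $C_0$. The weighted length of the code and the optimal weighted length increase by the same constant, so the alternations are preserved.
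\end{proof}

The next lemma limits the alternations of a shallow formula. Counting pieces in this way is a standard method for arithmetic networks (e.g.,~\cite{MP}). For nonlinear formulas, a count made one level at a time gives only $2^{O(D^2)}$, which would not suffice. We gain a logarithm by treating several levels at once.

\begin{lemma}\label{lem:count}
On a quadratic family, the nonnegativity of a formula of depth at most $D$, where $D\ge2$, alternates at most $2^{O(D^2/\log D)}$ times. If the formula is linear, it alternates at most $9^{D+1}$ times.
\end{lemma}

\begin{proof}
Let $W(\lambda)$ be the total weight. Each $\min$, $\max$, or $\sel$ gate makes a two-way choice according to the sign of a \textit{test}, which is the difference of its arguments or its first argument. Suppose all choices in a formula of depth at most $d$ are fixed. Then its value and its tests have the form $Q/W^{2^d}$ for polynomials $Q$ of degree at most $2^{d+1}$. If the formula is linear, they have the form $Q/W$ with $\deg Q\le2$.

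We delete finitely many points from $\Lambda$ so that all choices are constant on each remaining interval. Let $m_d-1$ be the number of points needed in the worst case for depth at most $d$, so that $m_0=1$. Applying this to $\sel(\Phi,1,0)$ shows that the condition $\Phi\ge0$ alternates at most $m_{D+1}$ times, since each of the disjoint closed intervals must contain a deleted point.

For linear formulas, the arguments of the root of a formula of depth $d+1$ divide $\Lambda$ into at most $3m_d$ intervals. On each of them, the test at the root, if there is one, vanishes identically or has at most two zeros. Thus $m_{d+1}\le9m_d$, which gives the second statement.

For general formulas, let $t=\lfloor\log_3(D+1)\rfloor$, and consider a formula of depth at most $d\le D+1$. Its top $t$ levels contain at most $3^t$ gates. They are fed by at most $3^t$ subformulas of depth at most $d'=\max(d-t,0)$, which divide $\Lambda$ into at most $3^tm_{d'}$ intervals. On one such interval, consider all of the at most $2^{3^t}$ ways of fixing the choices in the top levels, and delete the zeros of every resulting test that does not vanish identically. Between the deleted points all these tests have constant sign. The actual choices are then constant, by induction upward through the gates. Hence
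\[
m_d\le3^tm_{d'}\bigl(1+3^t\,2^{3^t}\,2^{d+1}\bigr)\le2^{O(D)}m_{d'} .
\]
Applying this $\lceil(D+1)/t\rceil$ times gives $m_{D+1}\le2^{O(D^2/\log D)}$.
\end{proof}

To pass from depth to length, we adapt Brent's balancing argument~\cite{Brent} to our gates.

\begin{lemma}\label{lem:balance}
A formula of length $s\ge2$ agrees, on all sources, with a formula of depth $O(\log s)$. If the first is linear, then the second can be chosen linear.
\end{lemma}

\begin{proof}
Let $\Phi$ have length $s>8$. Descending from the root into longest subformulas, we find a subformula $\Theta$ whose length lies in $(s/4,3s/4]$. Write $\Phi=\Psi(\Theta)$, where $\Psi(t)$ has a single leaf $t$ in place of $\Theta$. Both $\Theta$ and $\Psi$ have length at most $7s/8$. It suffices to express $\Phi$, in constant additional depth, in terms of formulas of length at most $7s/8$.

First suppose that the path from $t$ to the root enters no $\sel$ gate through its first argument. Obtain $\Psi^\circ$ by replacing each $\min$, $\max$, and $\sel$ gate on this path by its argument on the path. For a fixed source, $\Psi^\circ$ is affine in $t$:
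\[
\Psi^\circ(t)=\Psi^\circ(0)+\bigl(\Psi^\circ(1)-\Psi^\circ(0)\bigr)t .
\]
If $\Phi$ is linear, then the coefficient of $t$ does not depend on the source, and we write it as a constant.

For a fixed source, there is a nonempty closed interval $J$ such that $\Psi(t)$ is the point of $J$ nearest to $\Psi^\circ(t)$, for all $t$. This follows by induction along the path, starting from $J=\mathbb R$. A sum translates $J$, and a product scales it. A minimum or maximum replaces $J$ by its image under that operation. A $\sel$ gate leaves $J$ unchanged or replaces it by a single point.

Probabilities are bounded, so there is a constant $M$ with $|\Theta|\le M$ for all sources. Then $\Psi^\circ(\Theta)$ lies between $\Psi^\circ(-M)$ and $\Psi^\circ(M)$. Considering whether it lies below, in, or above $J$, we get
\[
\Psi(\Theta)=\med\bigl(\Psi(-M),\ \Psi^\circ(\Theta),\ \Psi(M)\bigr).
\]
A median of three has constant depth in $\min$ and $\max$, so this expression has the required form.

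In the remaining case, take the gate nearest to $t$ at which the path enters a $\sel$ through its first argument. Then
\[
\Phi=\Psi_1\bigl(\sel(\Psi_0(\Theta),\Phi_1,\Phi_2)\bigr)
=\sel\bigl(\Psi_0(\Theta),\ \Psi_1(\Phi_1),\ \Psi_1(\Phi_2)\bigr).
\]
The last two arguments have length at most $3s/4$, and the first case applies to $\Psi_0(\Theta)$. All of these steps preserve linearity.
\end{proof}

We can now prove the remaining two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:products}]
Let $k=\lfloor\frac18\log n\rfloor$, and take the code of Lemma~\ref{lem:alternate}. Suppose a formula of length $s$ characterizes its optimality. By Lemma~\ref{lem:balance}, so does one of depth at most $D=O(\log s)$. Lemma~\ref{lem:count} gives $k^2=O(D^2/\log D)$. This implies $D=\Omega(k)$, and then $D=\Omega(k\sqrt{\log k})$. Thus $\log s=\Omega(\log n\sqrt{\log\log n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
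Lemma~\ref{lem:2h} and Lemma~\ref{lem:upper}, with $L=2h$, give a characterizing linear formula of depth $O(\log n+\log^2h)$. Its length is therefore $2^{O(\log n+\log^2h)}$.

By Lemma~\ref{lem:balance}, the lower bound on length follows from the lower bound on depth. It suffices to find one admissible code that needs depth $\Omega(\log n)$ and one that needs depth $\Omega(\log^2h)$, since the harder of the two then proves the theorem.

First take a Huffman code for the uniform source. Its codeword lengths differ by at most one and are at most $\lceil\log n\rceil\le h$. Suppose a characterizing formula omits the probabilities of eight symbols. Starting from the uniform source, move almost all the probability of seven of them to the eighth. This does not change the value of the formula. However, four of the seven have equal codeword lengths. Their Kraft sum is a power of two exceeding that of the eighth symbol, while their total probability is smaller. So the code is no longer optimal, by Lemma~\ref{lem:cz}, which is a contradiction. Hence the formula has length at least $n-7$ and depth $\Omega(\log n)$.

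If $h<\max(2\lceil\log n\rceil,512)$, then $\log^2h=O(\log n)$, and we are done. Otherwise let $k=\lfloor\frac18\log(h/2)\rfloor\ge1$. Then $2^{8k}\le h/2<n$, so Lemma~\ref{lem:alternate} gives a complete code with $n$ codewords of length at most $h$ whose optimality alternates $2^{k^2}$ times on a quadratic family. If a linear formula of depth at most $D$ characterizes its optimality, where $D\ge2$, then $9^{D+1}\ge2^{k^2}$ by Lemma~\ref{lem:count}. Therefore $D=\Omega(\log^2h)$.
\end{proof}

\end{document}
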